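# Differentially Private Equivalence Testing for Continuous Distributions in Every Dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine the cost of differential privacy (DP) for testing equivalence of two distributions on $\mathbb R^d$ in $\mathcal A_k$-norm, in every fixed dimension. Up to polylogarithmic factors in the sample size and the distance, $\epsilon$-DP testing with $N$ samples and $k$ boxes is possible exactly when non-private testing is possible with $n=\min\{N,(\epsilon N)^2\}$ samples and $\lceil kn/N\rceil$ boxes. In particular, privacy is free whenever $\epsilon\ge 1/\sqrt N$. For every $d\ge2$ and small constant distance, the optimal sample complexity is $\tilde\Theta(k^{6/7}+k^{3/4}/\epsilon^{1/4}+1/\epsilon)$, and in the plane we also find the optimal dependence on the distance. These explicit bounds are attained under pure DP in near-linear time. Our main step shows that any tester can be replaced by one that sums a bounded function of local order patterns over random grids. Lastly, we show that privacy need not be free when boxes are replaced by an arbitrary set system.

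## 1 Introduction

Deciding whether two samples come from the same distribution is among the most common uses of sensitive data. For continuous distributions no finite sample can do so in total variation, and the standard substitute is the $\mathcal A_k$-norm: the largest value of $\sum_i|\mathcal P(R_i)-\mathcal Q(R_i)|$ over $k$ disjoint axis-parallel boxes $R_i$. A $(k,\alpha)$-*tester* distinguishes $\mathcal P=\mathcal Q$ from $\|\mathcal P-\mathcal Q\|_{\mathcal A_k}\ge\alpha$.

Omer and Sheffet [18] gave an $(\epsilon,\delta)$-DP tester on the real line with sample complexity
$$\tilde O\left(\frac{k^{4/5}}{\alpha^{6/5}}+\frac{\sqrt k}{\alpha^2}+\frac{k^{2/3}}{\alpha\epsilon^{1/3}}+\frac{k^{1/3}}{\alpha^{4/3}\epsilon^{2/3}}+\frac{\sqrt k}{\alpha\epsilon}\right).\tag{1}$$
Their algorithm sorts the data, so it handles a single attribute. With several attributes, even the non-private problem is only partly understood. Diakonikolas, Kane and Liu [8] showed that its complexity is $\tilde\Theta(k^{6/7})$ for fixed $d\ge2$ and $\alpha$, and left the dependence on $\alpha$ open. We show that the price of privacy can be determined without knowing the non-private complexity.

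**Baseline.** Two private testers are readily available in $\mathbb R^d$. Subsample-and-Aggregate [17] turns an $n$-sample tester into a private one with $O(n/\epsilon)$ samples, which gives $\tilde O(k^{6/7}/\epsilon)$ for constant $\alpha$. Adding noise to the empirical $\mathcal A_k$-distance takes $\tilde O(k+1/\epsilon)$ samples. Neither bound is sublinear in $k$ once $\epsilon\le k^{-1/7}$.

**Our Results.** Our main theorem identifies the private problem with a smaller non-private problem that has the same number of boxes per sample.

**Theorem 1.** *Fix $d\ge1$. Let $N,k\ge1$ be integers, let $\alpha,\epsilon\in(0,1]$, and set*
$$n=\min\{N,(\epsilon N)^2\},\qquad k'=\lceil kn/N\rceil,\qquad L=C\log^{3d}(2N),$$
*where $C$ is a large enough constant depending only on $d$.*

*(a) If some $(k',\alpha)$-tester uses at most $n$ samples, then some $\epsilon$-DP $(k,L\alpha)$-tester uses at most $LN$ samples.*

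*(b) If some $(\epsilon,\epsilon)$-DP $(k,\alpha)$-tester uses at most $N$ samples, then some $(k',L\alpha)$-tester uses at most $Ln$ samples.*

Thus an $n$-sample tester can be replaced by a private one with $\tilde O(n+\sqrt n/\epsilon)$ samples, at a polylogarithmic loss in $\alpha$. For $d=1$, the non-private optimum of [9] and Theorem 1 give (1) with its last term lowered to $1/(\alpha\epsilon)$, and show that every term is then needed. In higher dimensions we obtain the following explicit bounds.

**Theorem 2.** *Fix $d\ge2$. There is a constant $p=p(d)$, with $p(2)=4$, and a near-linear time $\epsilon$-DP $(k,\alpha)$-tester with sample complexity*
$$\tilde O\left(\frac{k^{6/7}}{\alpha^{2p/7}}+\frac{k^{3/4}}{\alpha^{p/4}\epsilon^{1/4}}+\frac{\sqrt k}{\alpha^2}+\frac{k^{1/3}}{\alpha^{4/3}\epsilon^{2/3}}+\frac1{\alpha\epsilon}\right).$$
*For $\alpha$ below an absolute constant, every $(\epsilon,\epsilon)$-DP tester needs $\Omega(\cdot)$ of the same expression with $p=4$.*

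For constant $\alpha$ both bounds equal $k^{6/7}+k^{3/4}/\epsilon^{1/4}+1/\epsilon$ up to logarithms, so privacy is free down to $\epsilon=k^{-3/7}$. We do not find the exponent of $\alpha$ for $d\ge3$. By Theorem 1, that is now a question about non-private testing alone.

The free range of $\epsilon$ in Theorem 1 depends on the geometry of boxes. For other families of sets there is no such range.

**Theorem 3.** *For every $k\ge3$ there is a family $\mathcal H$ of subsets of a finite domain with the following property. For each fixed $\alpha>0$, $O(k^{2/3})$ samples distinguish $\mathcal P=\mathcal Q$ from $\max_{H\in\mathcal H}|\mathcal P(H)-\mathcal Q(H)|\ge\alpha$. Yet every $(\epsilon,\epsilon)$-DP algorithm needs $\Omega(k^{2/3}/\epsilon^{1/3})$ samples, even for $\alpha=1$.*

**Our Algorithm.** We face two obstacles. The first is that any useful grid must be built from the data. We cut each axis at randomly chosen datapoints. At a scale where a slab holds about $b$ points, a given datapoint is a cut w.p. about $1/b$, and it then affects about $b$ others. Its expected influence is therefore constant. Since the output is one bit, a bound in expectation suffices for pure DP.

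The second obstacle is that Theorem 1 concerns an unknown tester, so there is no given statistic to privatize. On one of our grids, a polylogarithmic share of the discrepancy lies either in whole cells, which is a discrete problem, or inside cells that expect at most one sample. On such light cells we sum a bounded function of the order pattern of the sample, which we call a *kernel*. This succeeds when the expected sum exceeds $\sqrt N+1/\epsilon$ by a polylogarithmic factor.

We then prove that no tester does much better than the best kernel. If every kernel has a small expected sum $\Sigma$, duality gives a mixture of cells whose expected pattern counts are within $O(\Sigma)$ of their null values. Laid out along the diagonal, these cells fool every private tester when $\Sigma\ll1/\epsilon$. After we add decoy cells, they fool every tester when $\Sigma\ll\sqrt N$. The ratio $\Sigma/N$ depends only on $k/N$ and $\alpha$, and both problems in Theorem 1 ask that it exceed $1/\sqrt n$.

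**Applications.** Section 5 derives Theorem 2. It also gives private testers for multivariate histograms, for unions of boxes, against decision trees, and for independence.

### 1.1 Related Work

Equivalence testing over finite domains was introduced by Batu et al [4] and settled by Chan et al [7]. Private testing over finite domains was studied in [5, 3, 1, 2], and Zhang [21] gave the optimal private equivalence tester. For the $\mathcal A_k$-norm, the non-private bounds are due to Diakonikolas, Kane and Nikishkin [9, 10] on the line and to [8] in $\mathbb R^d$. The closest work to ours is [18]. Recent papers treat private testing under smoothness assumptions [14] and in Wasserstein distance [16]; we assume nothing about the distributions and use only the order on each axis. Steinke and Steinke [20] improve on Subsample-and-Aggregate for black-box algorithms with very small failure probability.

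Several of our tools are borrowed. Multiscale grids come from [11, 8], and our random hierarchy is a skip list [19]. Lowering sensitivity by randomizing the roles of datapoints appears in [2]. The reduction to order-based testers is from [9, 8], and our decoys generalize the heavy elements of [4, 7]. Part (b) of Lemma 15 and the gadget in Lemma 16 are versions of results in [8]. We include short proofs of both, and neither is used for Theorem 1.

**Comparison to Existing Lower Bounds.** The privacy terms in previously published lower bounds for this problem are those of finite domains [1], recalled in Fact 5. For constant $\alpha$ they read $\sqrt{k/\epsilon}+1/\epsilon$. Our term $k^{3/4}/\epsilon^{1/4}$ exceeds both these and $k^{6/7}$ throughout $1/k\ll\epsilon\ll k^{-3/7}$. Like [1], we prove it by a coupling.

## 2 Preliminaries

**Equivalence Testing.** A *box* is a product of $d$ intervals. For a signed measure $\nu$, let $\|\nu\|_{\mathcal A_k}=\sup\sum_i|\nu(R_i)|$ over families of at most $k$ disjoint boxes.

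We merge the two samples into one. A *record* is a pair $(x,\ell)\in\mathbb R^d\times\{\pm1\}$. A finite measure $\rho$ on records has total mass $|\rho|$ and two parts $\rho^+,\rho^-$, one for each label. Put $\mu_\rho=\rho^++\rho^-$ and $\nu_\rho=\rho^+-\rho^-$, and let $\bar\rho$ be $\rho$ with its label replaced by a fair coin. We call $\rho$ *continuous* if the $d$ marginals of $\mu_\rho$ have no atoms.

Formally, a $(k,\alpha)$-tester receives i.i.d. records from a distribution $\rho$. W.p. $\ge2/3$ it must return NULL if $\nu_\rho=0$, and ALT if $\|\nu_\rho\|_{\mathcal A_k}\ge\alpha$.

This is the two-sample problem up to factors of 2. Given $X_i\sim\mathcal P$ and $Y_i\sim\mathcal Q$, choosing $(X_i,1)$ or $(Y_i,-1)$ by a fair coin gives $\nu_\rho=(\mathcal P-\mathcal Q)/2$. Conversely, map each axis increasingly onto $(0,1)$, and let $\mathcal P$ and $\mathcal Q$ be the laws of $x+\ell\mathbf 1$ and $x-\ell\mathbf 1$. Both reductions preserve privacy.

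**Differential Privacy.** Two inputs are *neighbors* if one is obtained from the other by replacing one record. An algorithm $\mathcal M$ is $(\epsilon,\delta)$-DP [12] if $\Pr[\mathcal M(D)\in O]\le e^\epsilon\Pr[\mathcal M(D')\in O]+\delta$ for all neighbors $D,D'$ and all $O$. It is $\epsilon$-DP if $\delta=0$. We always take $\epsilon\le1$. Then replacing one record changes the probability that an $(\epsilon,\epsilon)$-DP tester returns ALT by at most $3\epsilon$.

**Patterns.** Two finite multisets of records have the same *pattern* if some bijection between them preserves the labels and all comparisons along each axis. Let $\Pi$ be the countable set of nonempty patterns without ties, and let $|\pi|$ be the number of records in $\pi$. For continuous $\rho$, define $t_\rho\in\ell_1(\Pi)$ by
$$t_\rho(\pi)=\frac1{j!}\,\rho^{\otimes j}\{\text{tuples with pattern }\pi\},\qquad j=|\pi|.$$
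Note that $t_{\theta\rho}(\pi)=\theta^{|\pi|}t_\rho(\pi)$.

**Poisson Samples.** A *Poisson sample* from $\rho$ consists of $\mathrm{Poi}(|\rho|)$ i.i.d. draws from $\rho/|\rho|$. It has pattern $\pi$ w.p. $e^{-|\rho|}t_\rho(\pi)$. We use the following standard facts (see [15] for the first two).

**Proposition 4.**
- *Marking the points of a Poisson sample independently splits it into independent Poisson samples.*
- *If adding a point changes $F$ by at most $b$, then on a Poisson sample from $\rho$ we have $\mathrm{Var}[F]\le b^2|\rho|$.*
- *The total variation distance between $\bigotimes_i\mathrm{Poi}(a_i)$ and $\bigotimes_i\mathrm{Poi}(b_i)$ is at most $\big(\sum_i(\sqrt{a_i}-\sqrt{b_i})^2\big)^{1/2}$.*

The last item holds because the Hellinger affinity of the two laws is $\exp(-\frac12\sum_i(\sqrt{a_i}-\sqrt{b_i})^2)$.

**Finite Domains.** On $2k$ points the $\mathcal A_k$-norm is at least half the $L_1$-norm, so lower bounds for finite domains apply.

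**Fact 5** ([7, 1]). *For $\alpha$ below an absolute constant, every $(k,\alpha)$-tester uses $\Omega\big(\frac{k^{2/3}}{\alpha^{4/3}}+\frac{\sqrt k}{\alpha^2}\big)$ samples. Every $(\epsilon,\epsilon)$-DP one also uses $\Omega\big(\frac{\sqrt k}{\alpha\sqrt\epsilon}+\frac{k^{1/3}}{\alpha^{4/3}\epsilon^{2/3}}+\frac1{\alpha\epsilon}\big)$ samples.*

**Misc.** Logarithms are base 2. Constants may depend on $d$ unless called absolute, and $\tilde O$ hides factors polylogarithmic in $k/(\alpha\epsilon)$. Running time counts comparisons and arithmetic operations.

## 3 Private Equivalence Testing in $\mathbb R^d$

Our tester is parameterized by a kernel. We measure a kernel by how well it does on the worst mixture of light cells.

**Definition 6.** A *kernel* is a function $\psi:\Pi\to[-1,1]$ that has mean zero when the labels of any fixed pattern are redrawn uniformly. We set $\psi(\emptyset)=0$.

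A $(\kappa,\alpha)$-*profile* is a finite list of triples $(w_c,\rho_c,\mathcal R_c)$. Here $w_c\ge0$ is a weight, $\rho_c$ is a continuous measure with $|\rho_c|\le1$, and $\mathcal R_c$ is a finite family of disjoint boxes. We require
$$\sum_cw_c|\rho_c|\le1,\qquad\sum_cw_c|\mathcal R_c|\le\kappa,\qquad\sum_cw_c\sum_{R\in\mathcal R_c}|\nu_{\rho_c}(R)|\ge\alpha .$$
The *signal* of the profile is $v=\sum_cw_c(t_{\rho_c}-t_{\bar\rho_c})\in\ell_1(\Pi)$.

The *strength* $\sigma_\psi(\kappa,\alpha)$ is the infimum of $\langle\psi,v\rangle$ over all $(\kappa,\alpha)$-profiles, or $\infty$ if there are none. Finally,
$$\Phi_\psi(\kappa,\alpha)=\min\left\{\sigma_\psi(\kappa,\alpha),\ \alpha,\ \frac{\alpha^2}{\sqrt\kappa},\ \frac{\alpha^2}{\kappa}\right\}.$$

Every kernel has $\langle\psi,t_{\bar\rho}\rangle=0$, and $\Phi_\psi$ is non-increasing in $\kappa$.

On cells that may be heavy we use a second statistic. For a set $S$ of $m$ records and independent uniform signs $\xi_i$, let
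$$g(S)=\Big|\sum_{(x,\ell)\in S}\ell\Big|-\mathbb E|\xi_1+\dots+\xi_m|.$$
Both $f=g$ and $f=\psi$ satisfy
$$|f(S\cup\{z\})-f(S)|\le2\qquad\text{and}\qquad|f(S)|\le2|S|.\tag2$$

---

**Algorithm 1** Private Equivalence Tester in $\mathbb R^d$

**Input:** an integer $N\ge1$, a kernel $\psi$, a privacy parameter $\epsilon$, and $4\Lambda N$ records, where $\Lambda=\lceil C_1\log(2N)\rceil$ for a large constant $C_1$.

1. Draw $M\sim\mathrm{Poi}((\Lambda+1)N)$ and keep the first $\min\{M,4\Lambda N\}$ records. Break ties on each axis with independent uniform tags.
2. Independently make each record a *test point* w.p. $1/(\Lambda+1)$, and a *cut point* otherwise.
3. Give each cut point an independent *height* $h$, with $\Pr[h\ge j]=2^{-j}$ for $j=0,1,\dots$
4. On each axis, the cut points of height at least $j$ divide the line into *level-$j$ intervals*.
5. **for** $\mathbf j\in\{0,\dots,\Lambda-1\}^d$ **do**:
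   - Let $G_{\mathbf j}$ be the grid that uses level-$j_i$ intervals on axis $i$.
   - Set $f\leftarrow\psi$ if $\min_ij_i=0$, and $f\leftarrow g$ otherwise.
   - Set $Z_{\mathbf j}\leftarrow\sum_{c\in G_{\mathbf j}}f(\text{test points in cell }c)$.
6. Set $Z\leftarrow\max_{\mathbf j}Z_{\mathbf j}$ and $\tau\leftarrow160\,d\,\Lambda^d(\sqrt N+1/\epsilon)$.
7. **return** ALT w.p. $0.1+0.8\min\{1,\max\{0,Z/\tau\}\}$, and NULL otherwise.

---

### 3.1 Privacy Proof

**Theorem 7.** *Algorithm 1 is $\epsilon$-DP.*

The proof rests on a bound that holds for every input, in expectation over the algorithm's coins.

**Claim 8.** *Fix the kept records and their tags. Deleting one record $z$, while the others keep their roles and heights, changes each $Z_{\mathbf j}$ by at most $10d$ in expected absolute value.*

*Proof.* If $z$ is a test point, the change is at most 2 by (2).

Suppose $z$ is a cut point of height $h$. In the run without $z$, let $K_i$ be the number of test points in the level-$j_i$ interval of axis $i$ that contains $z$. Inserting $z$ splits this interval only if $h\ge j_i$. So the cells that change hold at most $\sum_i\mathbb 1[h\ge j_i]K_i$ test points. By (2), $Z_{\mathbf j}$ changes by at most four times this number.

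To bound $K_i$, scan the other records from $z$ in one direction along axis $i$. Each is a test point w.p. $1/(\Lambda+1)$, and ends the interval w.p. $2^{-j_i}\Lambda/(\Lambda+1)$. The expected number of test points met is at most the ratio of these, so $\mathbb E[K_i]\le2\cdot2^{j_i}$. Since $K_i$ is independent of the role and height of $z$, the expected change is at most $2+8d\le10d$. $\square$

*Proof of Theorem 7.* Run the algorithm on two neighbors with the same coins. Applying Claim 8 twice and summing over the grids, the two values of $Z$ differ by at most $20d\Lambda^d$ in expectation. Hence the probabilities of ALT differ by at most
$$0.8\cdot20d\Lambda^d/\tau\le\epsilon/10.\tag3$$
Each output has probability at least $0.1$ on every input, so the ratio of its two probabilities is at most $1+\epsilon\le e^\epsilon$. $\square$

### 3.2 Utility Proof

**Theorem 9.** *Suppose $N\Phi_\psi(k/N,\alpha)\ge96\tau$. Then Algorithm 1 returns NULL w.p. $\ge0.85$ if $\nu_\rho=0$. It returns ALT w.p. $\ge0.85$ if $\|\nu_\rho\|_{\mathcal A_k}\ge e2^d\Lambda^{3d}\alpha$.*

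We may assume that $\rho$ is continuous. Indeed, let $\mu_i$ be the $i$-th marginal and $U_i$ the tag, and replace $x_i$ by $\mu_i((-\infty,x_i))+U_i\,\mu_i(\{x_i\})$. This makes the marginals uniform and almost surely preserves every comparison that the algorithm makes. It keeps $\nu_\rho=0$ in the null case and does not decrease the $\mathcal A_k$-norm.

We also ignore the truncation in Line 1, which occurs w.p. $\le0.01$ by Chebyshev's inequality. The test points and the cut points are then independent Poisson samples from $N\rho$ and $\Lambda N\rho$.

#### 3.2.1 Rudimentary Claims

**Claim 10.** *W.p. $\ge0.99$ over the cut points and their heights, the following hold on every axis.*

*(i) Each level-0 interval has marginal mass at most $1/N$.*

*(ii) Every interval is a disjoint union of at most $2\Lambda^2$ pieces. Each piece is either a level-$j$ interval with $1\le j<\Lambda$, or a subinterval of a level-0 interval.*

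*Proof.* Fix an axis and divide it into $2N$ intervals of equal mass. Except w.p. $2Ne^{-\Lambda/2}$, each contains a cut point, which gives (i).

Except w.p. $2\Lambda N2^{-\Lambda}$, no cut has height $\Lambda-1$ or more, so level $\Lambda-1$ is the whole line. Next, suppose a level-$(j+1)$ interval has more than $\Lambda$ children at level $j$. Then among the cuts of height at least $j$, some $\Lambda$ consecutive ones have height exactly $j$. The expected number of such runs is at most $\sum_j\Lambda N2^{-j}2^{-\Lambda}=2\Lambda N2^{-\Lambda}$. For large $C_1$, these failure probabilities sum to at most $0.01$ over all axes.

Now decompose an interval $I$ from the top level down. At each level, at most two intervals meet $I$ without lying inside it. Take as pieces those of their children that lie inside $I$, and at level 0 also take the remaining intersections with $I$. This uses at most $2\Lambda$ pieces per level. $\square$

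The next claim uses the Fourier argument of Canonne and Sun [6].

**Claim 11.** *Let $S$ be a Poisson sample with expected size $\lambda$ and expected label sum $\gamma$. Then*
$$\mathbb E[g(S)]\ge\frac{\gamma^2}{16(1+\sqrt\lambda+|\gamma|)}.$$

*Proof.* The label sum $X$ satisfies $\mathbb E\cos(uX)=e^{-\lambda(1-\cos u)}\cos(\gamma\sin u)$. With uniformly redrawn labels, the same formula holds with $\gamma=0$. Since $|x|=\frac1\pi\int_{\mathbb R}(1-\cos ux)u^{-2}du$,
$$\mathbb E[g(S)]=\frac1\pi\int_{\mathbb R}e^{-\lambda(1-\cos u)}\,\frac{1-\cos(\gamma\sin u)}{u^2}\,du .$$
The integrand is non-negative. For $|u|\le1/(1+\sqrt\lambda+|\gamma|)$ it is at least $e^{-1/2}\gamma^2/6\ge\gamma^2/10$, because $1-\cos y\ge y^2/3$ and $\sin^2y\ge y^2/2$ on $[-1,1]$. Integrating over this range gives the claim. $\square$

#### 3.2.2 Proof of Theorem 9

Condition on the cut points and their heights. By (2) and Proposition 4, $\mathrm{Var}[Z_{\mathbf j}]\le4N$ for every $\mathbf j$.

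If $\nu_\rho=0$, each $Z_{\mathbf j}$ has mean zero, so $\mathbb E|Z|\le2\Lambda^d\sqrt N\le\tau/80$. Counting the truncation, ALT has probability at most $0.12$.

In the alternative case, assume the event of Claim 10. Take $k$ disjoint boxes that attain $\|\nu_\rho\|_{\mathcal A_k}$; they exist by compactness, as the marginals are uniform. Decomposing their sides splits each box into at most $(2\Lambda^2)^d$ smaller boxes. Assign each smaller box to the grid given by the levels of its sides.

Keep the $k$ smaller boxes with the largest discrepancy $|\nu_\rho(R)|$, and then keep the best of the $\Lambda^d$ grids. We obtain a grid $G_{\mathbf j}$ and at most $k$ disjoint boxes assigned to it, with total discrepancy at least $e\alpha$. There are two cases.

*Every $j_i$ is at least 1.* Each box is then a whole cell. Let $\lambda_c$ and $\gamma_c$ be the expected number and label sum of the test points in cell $c$. Over our boxes, $\sum|\gamma_c|\ge N\alpha$ and $\sum\sqrt{\lambda_c}\le\sqrt{kN}$. All other cells have non-negative mean. By Claim 11 and Cauchy–Schwarz,
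$$\mathbb E[Z_{\mathbf j}]\ge\frac{(N\alpha)^2}{16(k+\sqrt{kN}+N\alpha)}\ge\frac{N\Phi_\psi(k/N,\alpha)}{48}.$$

*Some $j_i$ is 0.* Each box then lies inside a cell. Let $\rho_c$ be the restriction of $N\rho$ to cell $c$, and let $\mathcal R_c$ be the boxes inside $c$. Claim 10(i) gives $|\rho_c|\le1$. The weights $w_c=e^{-|\rho_c|}/N$ lie in $[\frac1{eN},\frac1N]$, so these triples form a $(k/N,\alpha)$-profile. If $v$ is its signal, then
$$\mathbb E[Z_{\mathbf j}]=\sum_ce^{-|\rho_c|}\langle\psi,t_{\rho_c}\rangle=N\langle\psi,v\rangle\ge N\Phi_\psi(k/N,\alpha).$$

In both cases $\mathbb E[Z_{\mathbf j}]\ge2\tau$. So $Z\ge\tau$ except w.p. $4N/\tau^2\le0.01$, and ALT has probability at least $0.9\cdot0.98-0.01>0.85$. $\square$

## 4 Every Tester Yields a Kernel

We now prove a converse to Theorem 9, for private and non-private testers alike.

**Theorem 12.** *There is an absolute constant $C_0$ such that the following holds for $\alpha\le1/C_0$. If some $(k,\alpha)$-tester uses at most $n$ samples, then some kernel $\psi$ has*
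$$\Phi_\psi\Big(\frac k{C_0n},\,C_0\alpha\Big)\ge\frac1{C_0\sqrt n}.$$
*If the tester is $(\epsilon,\epsilon)$-DP, the right-hand side can be replaced by $\frac1{C_0}\max\big\{\frac1{\sqrt n},\frac1{\epsilon n}\big\}$.*

We first reduce to testers that see only the pattern of their input. This is done in [9, 8] by Ramsey's theorem. Appendix A gives a proof that also preserves privacy.

**Lemma 13.** *For every $(k,\alpha)$-tester there is an algorithm $T$, with the same sample size and privacy parameters, whose output law depends only on the pattern of its input. For continuous $\rho$, it is correct w.p. $\ge2/3$ when $\nu_\rho=0$ and when $\|\nu_\rho\|_{\mathcal A_k}>\alpha$.*

The main step is the next lemma.

**Lemma 14.** *In the setting of Theorem 12, the signal $v$ of every $(\frac k{C_0n},C_0\alpha)$-profile satisfies $\|v\|_1\ge\frac1{40\sqrt n}$. If the tester is $(\epsilon,\epsilon)$-DP, then also $\|v\|_1\ge\frac1{5000\,\epsilon n}$.*

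*Proof.* Fix the profile, and put $s=\|v\|_1$, $m=400n$ and $\theta=1/12$.

*The two worlds.* We build a random measure from three kinds of blocks. All Poisson variables below are independent.

- **Signal blocks.** For each $c$, take $\mathrm{Poi}(mw_ce^{\theta|\rho_c|})$ copies of $\theta\rho_c$ in the *alternative world*, or of $\theta\bar\rho_c$ in the *null world*.
- **Decoy blocks.** For $\pi\in\Pi$ of size $j$, let $\eta_\pi$ consist of $j$ tiny cubes placed in the order pattern of $\pi$. Each cube has mass 1 and uniform labels. A Poisson sample from $\eta_\pi$ has pattern $\pi$ w.p. at least $(2e)^{-j}$. Take $\mathrm{Poi}\big(m(2e\theta)^j|v(\pi)|/s\big)$ copies of $\eta_\pi$. If $s=0$, take none.
- **Filler.** Take one continuous block of mass $m$ with uniform labels.

Since $2e\theta<1/2$, the decoys have expected total mass at most $m$. So do the signal blocks. Order the signal and decoy blocks uniformly at random, put the filler last, and map the $i$-th block increasingly into $(i,i+1)^d$. Let $W$ be the total mass, and let $\rho$ be the resulting measure divided by $W$.

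Now draw a Poisson sample from $W\rho$. If it has fewer than $n$ points, return NULL. Otherwise run the algorithm $T$ of Lemma 13 on a uniformly random subset of the size it requires. Given $\rho$, that subset is i.i.d. from $\rho$. The filler alone supplies $n$ points w.p. $\ge0.99$.

*The experiment separates the worlds.* In the null world $\nu_\rho=0$, so ALT has probability at most $1/3$. In the alternative world, collect the boxes $\mathcal R_c$ from all signal blocks. These are disjoint. For large $C_0$, each of the following holds w.p. $\ge0.99$.

- There are at most $k$ boxes, since their expected number is at most $2mk/(C_0n)$.
- We have $W\le300m$, since $\mathbb E[W]\le3m$.
- The total discrepancy $Y$ of the boxes, before dividing by $W$, is at least $\theta mC_0\alpha/2$.

For the last item, $\mathbb E[Y]\ge\theta mC_0\alpha$, and $\mathrm{Var}[Y]\le\mathbb E[Y]$ because each block contributes at most 1. Fact 5 gives $n\alpha=\Omega(1)$, so $\mathbb E[Y]\ge400$ for large $C_0$, and Chebyshev's inequality applies.

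On these events, $\|\nu_\rho\|_{\mathcal A_k}\ge Y/W>\alpha$. So ALT has probability at least $0.97\cdot0.99\cdot\frac23>0.64$. The probabilities of ALT in the two worlds therefore differ by at least $0.3$.

*What the experiment sees.* For each $\pi\in\Pi$, count the non-filler blocks whose sample has pattern $\pi$. Given these counts, the nonempty blocks appear in uniformly random order. So the law of the output given the counts is the same in both worlds.

By Proposition 4 the counts are independent Poisson variables. Write their means as $a(\pi)+u(\pi)$ in the alternative world and $b(\pi)+u(\pi)$ in the null world, where $u$ comes from the decoys. The factor $e^{\theta|\rho_c|}$ in the number of copies cancels the factor $e^{-\theta|\rho_c|}$ in the pattern probabilities. Hence
$$|a(\pi)-b(\pi)|=m\theta^{|\pi|}|v(\pi)|\le s\,u(\pi).\tag4$$

*The non-private bound.* By (4),
$$\sum_\pi\big(\sqrt{a+u}-\sqrt{b+u}\big)^2\le\sum_{\pi:\,a\ne b}\frac{(a-b)^2}{4u}\le\frac s4\sum_\pi|a-b|\le\frac{ms^2}4 .$$
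Proposition 4 gives $0.3\le s\sqrt m/2$, so $s\ge1/(40\sqrt n)$.

*The private bound.* Couple the two counts of each pattern $\pi$ so that they differ by a $\mathrm{Poi}(|a(\pi)-b(\pi)|)$ variable. Lay out the larger number of copies of every pattern along the diagonal in random order, followed by a common filler sample. Deleting the surplus copies gives a dataset with the correct pattern law for each world. By (4), the symmetric difference of these two datasets has expected size
$$\sum_\pi|\pi|\,|a(\pi)-b(\pi)|\le ms .$$

Give all records a common random priority, and feed $T$ the highest-priority records of each dataset. Suppose the filler has at least $n$ points. Then each record of the symmetric difference causes at most one replacement in the input of $T$. Therefore $0.3\le0.01+3\epsilon ms$, and $s\ge1/(5000\epsilon n)$. $\square$

*Proof of Theorem 12.* Put $\kappa=k/(C_0n)$. Rearranging Fact 5 shows that each of $\alpha$, $\alpha^2\sqrt{n/k}$ and $\alpha^2n/k$ is $\Omega(1/\sqrt n)$. For a private tester, each is also $\Omega(1/(\epsilon n))$. This handles the last three terms of $\Phi_\psi$, and it remains to find a strong kernel.

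If there is no $(\kappa,C_0\alpha)$-profile, take $\psi=0$. Otherwise the signals of these profiles form a convex subset of $\ell_1(\Pi)$, since profiles can be mixed by scaling and concatenating their lists. This set misses the open ball of radius $s_0$ about the origin, where $s_0$ is the best bound from Lemma 14. By the Hahn–Banach theorem, there is a function $\phi:\Pi\to[-1,1]$ with $\langle\phi,v\rangle\ge s_0$ for every signal $v$.

Let $\bar\phi(\pi)$ be the mean of $\phi$ when the labels of $\pi$ are redrawn uniformly. It ignores labels, so $\langle\bar\phi,v\rangle=0$. Thus $\psi=(\phi-\bar\phi)/2$ is a kernel of strength at least $s_0/2$. $\square$

### 4.1 Proof of Theorem 1

If $L\alpha>1$ both conclusions are vacuous, so assume $\alpha\le1/L\le1/C_0$. Put $\alpha^*=C_0\alpha$, and note that
$$\frac1{\sqrt n}=\max\Big\{\frac1{\sqrt N},\frac1{\epsilon N}\Big\}.$$
Under either hypothesis, Theorem 12 gives a kernel with
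$$\Phi_\psi\Big(\frac k{C_0N},\alpha^*\Big)\ge\frac1{C_0\sqrt n}.\tag5$$
In (b) this is immediate. In (a) it follows from $k'/n\ge k/N$ and monotonicity.

Let $B=C_2\log^{2d}(2N)$ for a large constant $C_2$. Whenever Algorithm 1 is run with a parameter $N'\le2BN$, we then have $\sqrt B/(2C_0)\ge96\cdot160\,d\Lambda^d$ and $\Lambda=O(\log(2N))$.

*(a)* Run Algorithm 1 with $N'=\lceil BN\rceil$. Since $k/N'\le k/(C_0N)$, inequality (5) gives
$$N'\Phi_\psi(k/N',\alpha^*)\ge\frac{N'}{2C_0}\Big(\frac1{\sqrt N}+\frac1{\epsilon N}\Big)\ge\frac{\sqrt B}{2C_0}\Big(\sqrt{N'}+\frac1\epsilon\Big)\ge96\tau .$$
By Theorems 7 and 9, we get an $\epsilon$-DP tester. It uses $4\Lambda N'\le LN$ samples and detects distance $e2^d\Lambda^{3d}\alpha^*\le L\alpha$.

*(b)* Inequality (5) gives $\alpha^*\ge1/(C_0\sqrt n)$, and so $\sqrt n\ge L/C_0^2\ge1$. Let $N'=\lceil Bn\rceil$. We claim that $\Phi_\psi(k'/N',\alpha^*)\ge1/(C_0\sqrt n)$.

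If $kn/N\ge1$, then $k'/N'\le2k/(BN)\le k/(C_0N)$, and (5) applies. Otherwise $k'=1$, and $\kappa=1/N'$ satisfies $\kappa\le\sqrt\kappa<\alpha^*$. No $(\kappa,\alpha^*)$-profile exists, because each box in a profile has discrepancy at most 1. So $\Phi_\psi(\kappa,\alpha^*)=\alpha^*$, and the claim holds again.

It follows that $N'\Phi_\psi(k'/N',\alpha^*)\ge\frac{\sqrt B}{2C_0}(\sqrt{N'}+1)$. Theorem 9, with privacy parameter 1, gives a $(k',L\alpha)$-tester with $4\Lambda N'\le Ln$ samples. $\square$

## 5 Applications

The kernel in Theorem 12 comes from duality, so Theorem 1 makes no claim about running time. For Theorem 2 we use explicit kernels. The next two lemmas are proved in Appendix B.

**Lemma 15.** *(a) Some kernel supported on patterns of size $d+2$ has $\sigma_\psi(\kappa,\alpha)=\Omega(\alpha^{d+2}/\kappa^{d+1})$.*

*(b) For a constant $p=p(d)\ge4$, some kernel supported on patterns of size 4 has $\sigma_\psi(\kappa,\alpha)=\Omega(\alpha^p/\kappa^3)$.*

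**Lemma 16.** *For $d\ge2$ and $\alpha\le1$, every kernel has $\Phi_\psi(\kappa,\alpha)\le64\alpha^4/\kappa^3$.*

*Proof of Theorem 2.* Use Lemma 15(a) for $d=2$ and Lemma 15(b) for $d\ge3$. Since $\alpha^2/\kappa\ge\min\{\alpha,\alpha^4/\kappa^3\}$,
$$N\Phi_\psi(k/N,\alpha)=\Omega\left(\min\Big\{\frac{N^4\alpha^p}{k^3},\ N\alpha,\ \frac{N^{3/2}\alpha^2}{\sqrt k}\Big\}\right).$$
Apply Theorem 9 with $\alpha/(e2^d\Lambda^{3d})$ in place of $\alpha$. It suffices that each of the three terms exceed $\sqrt N+1/\epsilon$ by a polylogarithmic factor. Solving these six inequalities gives the five stated terms and the dominated term $1/\alpha^2$. The kernel is evaluated in constant time, and each grid is processed by sorting, so the running time is near-linear.

For the lower bound, Theorem 12 and Lemma 16 show that a private tester with $n$ samples has $\alpha^4n^3/k^3=\Omega(\max\{1/\sqrt n,1/(\epsilon n)\})$. This gives the first two terms. Fact 5 gives the other three. $\square$

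Table 1 lists tasks that reduce to $\mathcal A_k$-testing. The first three reductions are noted in [8]. For the last, a draw from the product of the marginals is assembled from $d$ fresh samples, so each individual affects one record.

**Table 1:** For constant $\alpha$ and $d$, each task has an $\epsilon$-DP tester with $\tilde O(k^{6/7}+k^{3/4}/\epsilon^{1/4}+1/\epsilon)$ samples.

| Distributions | Alternative hypothesis | Witnessing boxes |
|---|---|---|
| Histograms on a common unknown partition into $k$ boxes | Total variation distance $\ge\alpha$ | The partition |
| Uniform on unknown unions of $k$ disjoint boxes | Total variation distance $\ge\alpha$ | The support of smaller volume |
| Arbitrary | An axis-aligned decision tree with $k$ leaves has advantage $\ge\alpha$ | The leaves |
| One arbitrary distribution, tested for independence | $\mathcal A_k$-distance $\ge\alpha$ from the product of its marginals | By definition |

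By (3), these testers also remain correct w.p. $\ge3/4$ if an adversary inspects the sample and replaces up to $1/\epsilon$ of its records.

## A Missing Proofs — Order-Based Testers

*Proof of Lemma 13.* Let $T_0(D)$ be the probability that the given tester returns ALT on a random shuffle of $D$. Fix a non-principal ultrafilter on $\mathbb N$.

Given finite sets $F_1,\dots,F_d\subset\mathbb R$, introduce an integer variable $a_{i,x}$ for every $i$ and every $x\in F_i$. Order the variables first by $i$ and then by $x$. Let $\operatorname{Lim}$ be the iterated limit along the ultrafilter, with the first variable outermost. It is linear and monotone, and it depends only on assignments in which the variables increase.

For an input $D$ with positions in $\prod_iF_i$, let $a(D)$ be the result of replacing each coordinate by its variable. Define $T$ to return ALT w.p. $\operatorname{Lim}T_0(a(D))$. Variables that do not occur in $D$ have no effect on this limit. So it does not depend on the choice of the sets $F_i$, and it depends on $D$ only through its pattern.

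If $D,D'$ are neighbors, so are $a(D),a(D')$, and the privacy inequalities pass to the limit. If $\rho$ is finitely supported, an increasing substitution preserves $\|\nu_\rho\|_{\mathcal A_k}$. The probability of error is a finite weighted sum over inputs, so the bound $1/3$ passes to the limit too.

Finally, let $\rho$ be continuous. Partition each axis into finitely many intervals of marginal mass at most $\zeta$. In the alternative case, let this partition refine the sides of $k$ boxes with total discrepancy above $\alpha$. Rounding each coordinate to the index of its interval gives a finitely supported distribution that satisfies the same hypothesis. As $\zeta\to0$, rounding preserves the pattern of the sample with probability tending to 1. So $T$ is correct on $\rho$. $\square$

## B Missing Proofs — Explicit Bounds

Throughout, write $\mu=\mu_\rho$ and $\nu=\nu_\rho$, and let $\mu_i$ be the marginals of $\mu$.

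*Proof of Lemma 15.* Suppose that $q$ points $x^1,\dots,x^q$ define a box $\mathsf B(x^1,\dots,x^q)$ whose membership is decided by comparisons. On patterns of size $q+2$, let $\psi$ be the average, over all orderings of the records, of
$$\ell^{q+1}\ell^{q+2}\cdot\mathbb 1\big[x^{q+1},x^{q+2}\in\mathsf B(x^1,\dots,x^q)\big].$$
Let $\psi$ vanish on other patterns. Then $\psi$ is a kernel, and
$$\langle\psi,t_\rho\rangle=\frac1{(q+2)!}\int\nu\big(\mathsf B(x^1,\dots,x^q)\big)^2\,d\mu^{\otimes q}.\tag6$$

*(a)* Take $q=d$ and $\mathsf B=\prod_i(-\infty,x^i_i]$. The integral in (6) is the Cramér–von Mises functional $\int F^2\,d\mu_1\cdots d\mu_d$, where $F$ is the distribution function of $\nu$.

Let $R$ be a box with $|\nu(R)|=\gamma$. By inclusion–exclusion, $|F|\ge2^{-d}\gamma$ at some corner of $R$, possibly at infinity. The $i$-th side of $R$ has $\mu_i$-mass at least $\gamma$. Moving the $i$-th argument across an interval changes $F$ by at most the $\mu_i$-mass of that interval. So $R$ contains a box at that corner, with sides of mass $\gamma/(d2^{d+1})$, on which $|F|\ge2^{-d-1}\gamma$.

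The integral over $R$ is thus $\Omega(\gamma^{d+2})$, and disjoint boxes contribute additively. For a profile, write $\gamma_R=|\nu_{\rho_c}(R)|$. Hölder's inequality gives $\sum_{c,R}w_c\gamma_R^{d+2}\ge\alpha^{d+2}/\kappa^{d+1}$.

*(b)* Take $q=2$, and let $\mathsf B(x,y)$ be the closed box with opposite corners $x$ and $y$. We follow the density argument of [8].

Let $r=2^{2^{d-1}}+1$ and $\beta=r^{-3}/2$. Applying the Erdős–Szekeres theorem $d-1$ times, any $r$ points without ties contain three that are monotone on every axis. So for independent $x,y$ drawn from $\mu$ conditioned on a box $K$, we have $\mathbb E[\mu(\mathsf B(x,y))]\ge2\beta\mu(K)$. Hence, w.p. at least $\beta$,
$$\mu(\mathsf B(x,y))\ge\beta\mu(K).\tag7$$

Choose $\eta\in(0,1)$ with $(2d)^{1-\eta}(1-\beta)^\eta\le1-\beta/2$, and set $p=4/(1-\eta)$. Given a box $R$ with $|\nu(R)|=\gamma>0$, let $S$ be the supremum of $|\nu(K)|/\mu(K)^\eta$ over boxes $K\subseteq R$ of positive mass. It is finite because $|\nu|\le\mu$. Pick $K$ with $|\nu(K)|\ge(1-\beta/4)S\mu(K)^\eta$.

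When (7) holds, $K\setminus\mathsf B(x,y)$ is a union of $2d$ disjoint boxes of total mass at most $(1-\beta)\mu(K)$. By concavity, its discrepancy is at most $(1-\beta/2)S\mu(K)^\eta$. So $|\nu(\mathsf B(x,y))|\ge\frac\beta4S\mu(K)^\eta$. Also, $\mu(K)\ge|\nu(K)|$ gives $\mu(K)^{1-\eta}\ge S/2$. Therefore
$$\int_{R\times R}\nu(\mathsf B(x,y))^2\,d\mu^{\otimes2}\ge\frac{\beta^3}{16}S^2\mu(K)^{2+2\eta}=\Omega(S^p)=\Omega\Big(\frac{\gamma^p}{\mu(R)^{p-4}}\Big).$$
Disjoint boxes again contribute additively. For a profile, write $m_R=\mu_{\rho_c}(R)$ and omit boxes with $\gamma_R=0$. Hölder's inequality gives
$$\alpha\le\sum w_c\gamma_R\le\Big(\sum w_c\frac{\gamma_R^p}{m_R^{p-4}}\Big)^{1/p}\Big(\sum w_cm_R\Big)^{(p-4)/p}\Big(\sum w_c\Big)^{3/p},$$
where all sums run over pairs $(c,R)$. The last two sums are at most $1$ and $\kappa$, so the first is at least $\alpha^p/\kappa^3$. $\square$

*Proof of Lemma 16.* If $4\alpha>\kappa$, then $\Phi_\psi\le\alpha\le64\alpha^4/\kappa^3$. So assume $\lambda=4\alpha/\kappa\le1$. It suffices to treat $d=2$, since further coordinates can repeat the second.

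We use the gadget of [8]. Let $\rho$ be the uniform distribution on the diamond $|x_1|+|x_2|=1$, with label $\operatorname{sign}(x_1x_2)$. Let $\rho'$ be the same with opposite labels. Both marginals of $\nu$ vanish. At any point of the diamond, one of the four open quadrants misses the diamond, so all four have $\nu$-measure zero.

We claim that $t_\rho+t_{\rho'}-2t_{\bar\rho}$ vanishes on patterns of size at most 3. Expand a function of three records as a polynomial in their labels. The constant term cancels against $\bar\rho$, and odd terms cancel between $\rho$ and $\rho'$. So it suffices to show that, for $(x,y,z)$ weighted by $\nu\otimes\nu\otimes\mu$, every pair of orderings along the two axes has measure zero.

Reflecting either axis preserves $\nu\otimes\nu\otimes\mu$. So the measure of a pair of orderings is $M_{ab}/4$, where $M_{ab}$ is the measure of the event that $a$ is the middle point on axis 1 and $b$ is the middle point on axis 2. The $3\times3$ matrix $M$ has three properties.

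- Its rows and columns sum to zero, because the marginals of $\nu$ vanish.
- Its diagonal is zero. Given $a$, the other two points must lie in opposite quadrants at $a$, and at least one of them is weighted by $\nu$.
- We have $M_{zx}=M_{zy}$ and $M_{xz}=M_{yz}$, by exchanging $x$ and $y$.

Together these force $M=0$, which proves the claim.

Now take the measures $\lambda\rho$ and $\lambda\rho'$, each with weight $\kappa/8$ and with the four open quadrants at the origin as its boxes. This is a $(\kappa,\alpha)$-profile. Its signal satisfies
$$\|v\|_1\le\frac\kappa2\sum_{j\ge4}\frac{\lambda^j}{j!}\le\frac{64\alpha^4}{\kappa^3},$$
and every kernel has $\sigma_\psi(\kappa,\alpha)\le\|v\|_1$. $\square$

## C Missing Proofs — General Set Systems

*Proof of Theorem 3.* We use replicated secret sharing [13]. Let $V=[k]\times[k]$ be a set of *parties*, divided into $k$ *groups* by the first coordinate. Let $\mathcal U$ consist of the subsets of $V$ with at most two parties in each group.

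A *key* is a tuple $r=(r_U)_{U\in\mathcal U}$ with $r_U\in\{\pm1\}^V$. Its *secret* is the pointwise product $h_r=\prod_Ur_U$, and the *share* of party $v$ is $s_v(r)=(r_U)_{U\not\ni v}$. The shares of three distinct parties in one group determine $r$. For a uniform key, the shares of any $U\in\mathcal U$ are independent of $h_r$, since they omit $r_U$.

The domain consists of all triples (party, sign, share). The family $\mathcal H$ consists of the sets
$$H_r=\{(v,h_r(v),s_v(r)):v\in V\}.$$

*The non-private tester.* Suppose $|\mathcal P(H_r)-\mathcal Q(H_r)|\ge\alpha$, and let $\mu=(\mathcal P+\mathcal Q)/2$. Let $H'$ contain the two $\mu$-heaviest points of $H_r$ in each group. We run two tests, each with error at most $0.1$, and return ALT if either does.

The first is the test of [10, Lemma 2.5]. On any finite domain, it uses $O(k^{2/3}/\alpha^{4/3}+\sqrt k/\alpha^2)$ samples to distinguish $\mathcal P=\mathcal Q$ from the case that some $2k$ points carry $L_1$-discrepancy above $\alpha/2$. It succeeds if $|\mathcal P(H')-\mathcal Q(H')|>\alpha/2$.

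Otherwise $\sum_im_i\ge\alpha/4$, where $m_i$ is the $\mu$-mass of $H_r\setminus H'$ in group $i$. Deal the points of $H_r$ in group $i$ cyclically into three piles, in decreasing order of mass. Each pile gets mass at least $m_i/3$. A sample of $\mathrm{Poi}(M)$ points from $\mu$ hits all three piles w.p. at least $(1-e^{-Mm_i/3})^3$, independently across groups.

If some $Mm_i\ge30$, this probability exceeds $0.99$. If not, these probabilities sum to $\Omega(\sum_i(Mm_i)^3)=\Omega(M^3\alpha^3/k^2)$. So for a suitable $M=O(k^{2/3}/\alpha)$, w.p. $\ge0.99$ the sample contains three distinct points of $H_r$ from one group.

The second test lists the keys determined by triples of sampled points from distinct parties in one group. With high probability there are $O(M^3)$ of them. It estimates $\mathcal P(H)-\mathcal Q(H)$ for every listed set using $O(\log M/\alpha^2)$ fresh samples, and returns ALT if some estimate exceeds $\alpha/2$ in absolute value. For fixed $\alpha$, the two tests use $O(k^{2/3})$ samples.

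*The private lower bound.* Draw a uniform key $r$. In the alternative case, let $\mathcal P$ and $\mathcal Q$ be the laws of $(v,h_r(v),s_v(r))$ and $(v,-h_r(v),s_v(r))$ for a uniform party $v$. Then $\mathcal P(H_r)-\mathcal Q(H_r)=1$. In the null case, both distributions use an independent uniform sign.

Take $N$ samples from each distribution, using the same parties in both cases. Call a sample *bad* if its party appeared earlier, or if its group appeared twice earlier. The expected number of bad samples is at most
$$\binom{2N}2\frac1{k^2}+\binom{2N}3\frac1{k^2}\le\frac{2N^3}{k^2}.$$

The other samples have distinct parties, which form a set in $\mathcal U$. So in both cases their signs are uniform and independent of their shares. The two datasets can therefore be coupled to agree outside the bad samples. A correct $(\epsilon,\epsilon)$-DP algorithm must then satisfy $1/3\le3\epsilon\cdot2N^3/k^2$, which gives $N=\Omega(k^{2/3}/\epsilon^{1/3})$. $\square$
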